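# Multiple-source adaptation without labels under adversarial drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiple-source adaptation with $k$ pre-trained models, each with loss at most $\epsilon$ on its own domain. Existing algorithms, including the Hedge-based method of [1], tune an ensemble on labeled source data to reach loss $\epsilon+\delta$ on every mixture of the domains. We show that labels are unnecessary if the ensemble may change at test time, even when an adversary picks a new mixture for every test point. Given a domain classifier, our polynomial-time algorithm routes each of $T$ unlabeled points to one model and has expected total loss at most $\epsilon T+3\sqrt{k\epsilon T}$. This holds for every labeling function and every loss with values in $[0,1]$. The rate is optimal for $T\ge k/\epsilon$. We then remove the domain classifier too. For labeling functions in a class of VC dimension $d$, unlabeled source samples alone give regret $\tilde O(\sqrt{d\epsilon T}+d)$, with a logarithmic dependence on $k$ that we show is necessary. For arbitrary binary labeling functions they give long-run error at most $\epsilon$ almost surely.

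## 1 Introduction

Domain adaptation asks how a predictor can remain accurate when its test data differ from its training data. In test-time adaptation [17], the learner starts from trained models and must adjust to an unlabeled stream whose distribution may keep changing.

The framework of [13] is a natural setting for a theory of this problem. There are $k$ source domains, each with a model of loss at most $\epsilon$, and the target is an unknown mixture of the sources. Some distribution-weighted ensemble of the models has loss arbitrarily close to $\epsilon$ on all mixtures. Difference-of-convex (DC) programming was used to search for it in [20, 8]. Recently, [1] obtained a global guarantee by averaging ensembles produced by Hedge.

These methods avoid re-training, but they need two further resources. The first is labeled data from the sources, on which candidate ensembles are evaluated. The second is a model of the source densities, or an equivalent domain classifier. A user who has been handed $k$ trained models may have neither. The authors of [1] asked when their tuning step is unnecessary, and showed that it is unnecessary when the sources have disjoint supports.

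In this work we show that, for an ensemble that adapts at test time, it is always unnecessary. Our learner never sees a label or a loss. The mixture may change at every round, so past test points need not reveal anything about the present one. The learner nevertheless matches, up to a vanishing average regret, the guarantee of an oracle that is told the source of each test point. We determine the optimal regret up to a constant factor, and show that the densities can be dispensed with as well.

## 2 Preliminaries

**Problem setup.** There are source distributions $D_1,\dots,D_k$ on a space $\mathcal X$, a common unknown labeling function $f$, and models $h_1,\dots,h_k$. Write $\ell_i(x)=\ell(h_i(x),f(x))$. The learner is given numbers $\epsilon_i$ and $\epsilon\in(0,1]$ such that

$$\mathbb E_{D_i}\,\ell_i\le\epsilon_i\le\epsilon\qquad\text{for all } i\in[k].\tag{1}$$

For $\lambda$ in the simplex $\Delta_k$, let $D_\lambda=\sum_i\lambda_iD_i$ and $\epsilon_\lambda=\sum_i\lambda_i\epsilon_i$.

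In round $t=1,\dots,T$, nature chooses $\lambda_t\in\Delta_k$. It may use $f$, the history and the learner's current state. A point $x_t\sim D_{\lambda_t}$ is drawn. The learner sees $x_t$, predicts $\hat y_t$, and receives no feedback. Its regret is

$$R(T)=\sum_{t=1}^T\ell(\hat y_t,f(x_t))-\sum_{t=1}^T\epsilon_{\lambda_t}.$$

The second sum is at most $\epsilon T$. It is what (1) guarantees to an oracle that knows the source of each $x_t$ and uses that source's model. All functions are measurable, and function classes satisfy the usual measurability conditions.

**Distribution-weighted adaptation.** The ensemble of [13] with parameter $z\in\Delta_k$ is

$$h_z(x)=\sum_{i=1}^k\frac{z_iD_i(x)}{D_z(x)}\,h_i(x).\tag{2}$$

For a convex loss, it has loss at most $\epsilon_z$ on $D_z$. More generally, a *gate* is a function $g:\mathcal X\to\Delta_k$. We use a gate by drawing $i\sim g(x)$ and predicting $h_i(x)$. For a convex loss, the prediction $\sum_ig_i(x)h_i(x)$ is at least as good in expectation.

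## 3 Related works

**Multiple-source adaptation.** The algorithms of [20, 8, 1] evaluate (2) on labeled source data. The source-free convex program of [19] needs only the risk of each model on each domain. Its guarantee is $\epsilon$ plus an instance-dependent term that need not vanish. Minimax aggregation of classifiers from error bounds and unlabeled data was studied in [3], for a single distribution and a test set known in advance.

**Adaptation under drift.** For drifting covariate shift, [21] reweights labeled source data and obtains average excess risk $\tilde O((V_T/T)^{1/3})$, where $V_T$ is the total drift. Its comparator is the best hypothesis in a class at each round, and the bound does not vanish when $V_T$ is of order $T$. Online label shift [18, 2] is handled through unbiased estimates of the class proportions, with bounds that depend on the conditioning of a confusion matrix. Such estimates go back to compound decision theory [16]. In both of these settings the learner can compute or estimate the loss of a rule on each component, which ours cannot. Arbitrarily interleaved domains are treated in [7], using label queries.

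**Learning by playing games.** Our first analysis uses the drift-plus-penalty method of queueing theory [14], and is related to response-based approachability [5]. Its variance bound adapts the log-determinant argument of [12]. Our second algorithm is a form of Hedge [10], analyzed as in online resource allocation [9] and run on a finite cover as in [11]. The lower bound combines Assouad's method with the tree argument of [4].

### 3.1 Technical background and our contributions

A natural plan is to estimate the target mixture and substitute it into (2). In our setting $\lambda_t$ cannot be estimated accurately, since it is used for only one draw. Nor can the learner find a universally good ensemble in advance: without labels, every fixed predictor loses a constant factor in the worst case (Section 4.2). Our algorithms therefore control only the cumulative loss. We prove three results.

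1. With a domain classifier, expected regret $3\sqrt{k\epsilon T}$ is achievable in polynomial time (Theorem 4.2). There is no assumption on $f$, on the drift, or on the overlap or identifiability of the sources.
2. For the 0-1 and squared losses, the minimax regret is $\Theta(\min\{\epsilon T,\sqrt{k\epsilon T}\})$ (Corollary 4.5). In the worst case, adversarial drift costs only a constant factor over a fixed target.
3. Without a domain classifier, the regret is $\tilde O(\sqrt{d\epsilon T}+d)$ for VC classes (Theorem 5.1), and at most $o(T)$ for every binary labeling function (Corollary 5.2).

**Domain modeling.** As in [8, 1], Section 4 accesses the densities through the domain posterior

$$q_i(x)=D(i|x)=\frac{D_i(x)}{\sum_jD_j(x)}.$$

Section 5 does not use it.

## 4 Restocking for Test-Time Adaptation

We make two assumptions.

**Assumption 1 (Bounded loss):** The loss takes values in $[0,1]$.

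**Assumption 2 (Domain model):** The learner can evaluate $q$ and draw unlabeled points from each source.

Assumption 1 is a pointwise bound, whereas [1] bounds expected losses. On the other hand, we do not need convexity, so the 0-1 loss is covered. Let $r\le k$ be a known upper bound on the dimension of the linear span of $D_1,\dots,D_k$. One may always take $r=k$.

For $w\in\Delta_k$ with positive entries, put $p_i=D_i/D_w=q_i/(w^\top q)$ and $p=(p_1,\dots,p_k)^\top$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D_w)$, so that $\langle\psi,p_i\rangle=\mathbb E_{D_i}\psi$.

The next lemma turns a single point into a nearly unbiased estimate of the density from which it was drawn. It is proved in Appendix A.

**Lemma 4.1.** *For $\zeta\in(0,1)$, one can compute, in time $\mathrm{poly}(k,1/\zeta)$, a positive vector $w\in\Delta_k$ and a $k\times k$ matrix $A$ such that the following holds with probability at least $1-\zeta$. The functions $K_x(\cdot)=p(x)^\top A\,p(\cdot)$ satisfy, for every $j\in[k]$,*

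$$\big\|\mathbb E_{x\sim D_j}K_x-p_j\big\|\le\zeta,\qquad \mathbb E_{x\sim D_j}\|K_x\|^2\le 2r+\zeta.\tag{3}$$

Algorithm 1 treats the source models as inventory. At each point $x$ it holds a stock of size $1-v_t(x)$, which is a blend of the models in the proportions given by the gate. In every round it buys one model $h_j$, spread over $\mathcal X$ according to $D_j$. The total loss in this purchase is at most $\epsilon_j$, wherever the errors of $h_j$ may lie. The test distribution draws the stock down. The learner's loss is then bounded by its purchases plus its shortages, and shortages can be controlled without labels.

All operations on functions below are pointwise, and $\mathrm{clip}$ denotes projection onto $[0,1]$.

> **Algorithm 1: RESTOCK**
>
> **Input:** models $h_i$; bounds $\epsilon_i$; step size $\beta$; accuracy $\zeta$; horizon $T$
>
> Compute $w$ and $A$ by Lemma 4.1. Set $v_1\equiv0$ and $g_0=(w_1p_1,\dots,w_kp_k)$.
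>
> **for** $t\leftarrow1$ **to** $T$ **do**
>
> 1. Estimate each $\mathbb E_{D_j}v_t$ from $\lceil k/\zeta^2\rceil$ fresh unlabeled points. Let $j_t$ maximize the estimate minus $\epsilon_j$.
> 2. With $\mathbf e_j$ the $j$-th unit vector, set
> $$g_t=\frac{(1-v_t)\,g_{t-1}+\beta p_{j_t}\mathbf e_{j_t}}{1-v_t+\beta p_{j_t}},\qquad u_t=(v_t-\beta p_{j_t})_+ .$$
> Where the denominator vanishes, set $g_t=g_{t-1}$.
> 3. Receive $x_t$, draw $i_t\sim g_t(x_t)$, and predict $h_{i_t}(x_t)$.
> 4. Set $v_{t+1}=\mathrm{clip}(u_t+\beta K_{x_t})$.
>
> **end**

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with $\beta=\sqrt{\epsilon/(2rT)}$ and $\zeta=\frac1{100}\sqrt{\epsilon/T}$. For every $f$ satisfying (1) and every strategy of nature,*

$$\mathbb E\,R(T)\le3\sqrt{r\epsilon T}.$$

*The algorithm uses $\mathrm{poly}(k,T,1/\epsilon)$ arithmetic operations and oracle calls, and evaluates one source model per test point.*

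*Proof.* We first condition on an outcome of Lemma 4.1 for which (3) holds. By Jensen's inequality and the triangle inequality, $\|p_j\|\le\sqrt{2r+\zeta}+\zeta$. Since $\zeta\le1/100$, both $\|p_j\|^2$ and $\mathbb E_{D_j}\|K_x\|^2$ are at most $2.1r$.

Write $K_t=K_{x_t}$. Define the loss of the gate and the shortage by

$$\phi_t=\sum_i g_{t,i}\,\ell_i\in[0,1],\qquad b_t=(u_t+\beta K_t-1)_+ .$$

*Step 1: the loss is paid for by purchases and shortages.* We have $1-u_t\le1-v_t+\beta p_{j_t}$. The definition of $g_t$ therefore gives

$$(1-u_t)\phi_t\le(1-v_t)\phi_{t-1}+\beta p_{j_t}\ell_{j_t}.$$

Since $\mathrm{clip}(y)\ge y-(y-1)_+$, we also have

$$\beta K_t\le(1-u_t)-(1-v_{t+1})+b_t .$$

Multiply the second inequality by $\phi_t\in[0,1]$ and apply the first:

$$\beta K_t\phi_t\le(1-v_t)\phi_{t-1}-(1-v_{t+1})\phi_t+\beta p_{j_t}\ell_{j_t}+b_t .$$

Integrate against $D_w$ and sum over $t$. The first two terms telescope. By (1), $\langle p_j,\ell_j\rangle\le\epsilon_j$ and $\langle1,\phi_0\rangle=\sum_iw_i\mathbb E_{D_i}\ell_i\le\epsilon$. Hence

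$$\sum_t\langle K_t,\phi_t\rangle\le\frac\epsilon\beta+\sum_t\epsilon_{j_t}+\frac1\beta\sum_t\langle b_t,1\rangle.\tag{4}$$

*Step 2: bounding the shortages.* Every real $y$ satisfies $\mathrm{clip}(y)^2+2(y-1)_+\le y^2$. Applying this to $y=u_t+\beta K_t$ gives

$$\|v_{t+1}\|^2+2\langle b_t,1\rangle\le\|u_t\|^2+2\beta\langle u_t,K_t\rangle+\beta^2\|K_t\|^2 .$$

Also,

$$\|u_t\|^2\le\|v_t\|^2-2\beta\langle v_t,p_{j_t}\rangle+\beta^2\|p_{j_t}\|^2 .$$

Sum these inequalities over $t$, use $v_1=0$, and substitute into (4):

$$\sum_t\langle K_t,\phi_t\rangle\le\frac\epsilon\beta+\sum_t\Big[\langle u_t,K_t\rangle-\big(\langle v_t,p_{j_t}\rangle-\epsilon_{j_t}\big)\Big]+\frac\beta2\sum_t\big(\|K_t\|^2+\|p_{j_t}\|^2\big).\tag{5}$$

*Step 3: taking expectations.* Let $\mathbb E_t$ condition on everything before the draw of $x_t$, including $\lambda_t$. The functions $\phi_t,u_t,v_t$ are then fixed and take values in $[0,1]$. For any such function $\psi$, (3) gives

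$$\big|\mathbb E_t\langle K_t,\psi\rangle-\mathbb E_{D_{\lambda_t}}\psi\big|\le\zeta .$$

In particular,

$$\mathbb E_t\,\ell(\hat y_t,f(x_t))=\mathbb E_{D_{\lambda_t}}\phi_t\le\mathbb E_t\langle K_t,\phi_t\rangle+\zeta .$$

Because $u_t\le v_t$, we also get

$$\mathbb E_t\langle u_t,K_t\rangle\le\mathbb E_{D_{\lambda_t}}v_t+\zeta\le\epsilon_{\lambda_t}+\max_j\big(\langle v_t,p_j\rangle-\epsilon_j\big)+\zeta .$$

Each of the $k$ estimates in line 1 has variance at most $\zeta^2/(4k)$. Their largest error therefore has expectation at most $\zeta/2$, and $j_t$ falls short of the maximum above by at most $\zeta$ in expectation. Thus the bracket in (5) has expectation at most $\mathbb E\,\epsilon_{\lambda_t}+2\zeta$.

Finally, (3) fails with probability at most $\zeta$, and $R(T)\le T$ always. Altogether,

$$\mathbb E\,R(T)\le\frac\epsilon\beta+2.1\beta rT+4\zeta T\le3\sqrt{r\epsilon T}.\tag{6}$$

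For the running time, store $j_s$ and $Ap(x_s)$ for each past round $s$. The values $v_t(x)$ and $g_t(x)$ can then be computed from $q(x)$ in $O(kt)$ operations by replaying the updates. $\square$

The gates do not depend on $f$, on the loss, or on the outputs of the models. One run therefore serves every task that satisfies (1). Random labels with a common conditional distribution are covered by setting $\ell_i(x)=\mathbb E[\ell(h_i(x),y)\mid x]$.

The bound $\epsilon$ need not be known either. If all $\epsilon_i$ equal $\epsilon$, line 1 does not use their value. Tuning $\beta$ and $\zeta$ as though $\epsilon=1$ then gives regret at most $3\sqrt{rT}$, by the first inequality in (6).

### 4.1 Restocking versus Hedge

Theorem 4.1 of [1] reaches loss $\epsilon+\delta$ using exact source losses. Restarting Algorithm 1 reaches the same level on average, with no loss evaluations.

**Corollary 4.3.** *Restart Algorithm 1 every $n=\lceil9r\epsilon/\delta^2\rceil$ rounds, with horizon $n$. Given the past, the expected average loss in each block is at most $\epsilon+\delta$. On an infinite stream, the limit superior of the average loss is at most $\epsilon+\delta$ almost surely.*

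*Proof.* Apply Theorem 4.2 to each block. Then apply the strong law for bounded martingale differences to the block averages. $\square$

Restarting also prevents modeling errors from accumulating. Suppose each test distribution is only within total variation $\eta$ of a mixture. A block can then be coupled with an exact one except with probability $n\eta$, so the bound becomes $\epsilon+\delta+n\eta$. This also covers running the algorithm on estimates of the $D_i$ that are accurate to $\eta$ in total variation, with $r=k$ and with each error bound increased by $\eta$.

### 4.2 Can the Regret Be Smaller?

The following lower bound is proved in Appendix B.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following holds. Let $\ell$ be the 0-1 loss on $\{0,1\}$ or the squared loss on $[0,1]$. Let $2\le d\le k$, $0<\epsilon\le1/8$ and $T\ge1$. There are $k$ sources on a finite set, $k$ models, and a class $\mathcal H$ of labeling functions that all satisfy (1) with $\epsilon_i=\epsilon$, such that every learner, even one that knows all of these, has*

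$$\mathbb E\,R(T)\ge c\min\Big\{\epsilon T,\ \sqrt{\epsilon T\,d\ln(ek/d)}\Big\}$$

*for some $f\in\mathcal H$ and some sequence $\lambda_1,\dots,\lambda_T$ fixed in advance. For the 0-1 loss, $\mathcal H$ has VC dimension at most $d$. If $d=k$, the sequence is constant, and the bound holds even if the learner sees all test points before predicting.*

Taking $T=1$ shows that no fixed predictor built without labels can guarantee loss below $(1+c)\epsilon$ on all mixtures. Thus adaptation at test time is essential to Corollary 4.3.

**Corollary 4.5.** *For these two losses, $k\ge2$ and $\epsilon\le1/8$, the minimax expected regret with known sources is $\Theta(\min\{\epsilon T,\sqrt{k\epsilon T}\})$.*

*Proof.* The lower bound is Theorem 4.4 with $d=k$. One upper bound is Theorem 4.2. For the other, predict with any labeling function consistent with (1). By the triangle inequality, its loss on $D_i$ is at most $2\epsilon_i$ for the 0-1 loss and $4\epsilon_i$ for the squared loss. $\square$

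## 5 When Is Domain Modeling Unnecessary?

We now drop Assumption 2 and allow the learner only unlabeled samples from the sources. We consider binary classification with the 0-1 loss, and write $L_i(f')=D_i(h_i\ne f')$.

In [1], Hedge runs over the domains and is driven by true losses. Algorithm 2 runs it over candidate labeling functions. A candidate gains weight whenever it disagrees with the learner's prediction. It loses weight at a rate that measures how far it violates (1).

> **Algorithm 2: LABELING-HEDGE**
>
> **Input:** models $h_i$; finite set $\mathcal F$ of labeling functions; penalties $\pi:\mathcal F\to[0,\infty)$; step size $\beta$
>
> Set $W_0(f')=1$ for all $f'\in\mathcal F$.
>
> **for** $t\leftarrow1$ **to** $T$ **do**
>
> 1. Set $U_t(f')=W_{t-1}(f')\,e^{-\beta\pi(f')}$.
> 2. Receive $x_t$. Choose $i_t$ minimizing $\sum_{f'}U_t(f')\,\ell(h_i(x_t),f'(x_t))$, and predict $\hat y_t=h_{i_t}(x_t)$.
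> 3. Set $W_t(f')=U_t(f')\big(1+\beta\,\ell(\hat y_t,f'(x_t))\big)$.
>
> **end**

The guarantee tolerates misspecification of both the class and the mixture assumption. We let nature draw $x_t$ from any distribution within total variation $\eta_t$ of $D_{\lambda_t}$, where $\eta_t$ is chosen together with $\lambda_t$.

**Theorem 5.1.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Let $\nu\in(0,1)$ and $\Lambda=d\ln(2kT)+\ln(1/\nu)$. From $T$ unlabeled points per source, one can choose the inputs of Algorithm 2 so that the following holds. If some $f^*\in\mathcal H$ has $D_i(f^*\ne f)\le\alpha$ for all $i$, then with probability at least $1-\nu$,*

$$R(T)\le C\Big(\sqrt{\epsilon T\Lambda}+\Lambda+\alpha T+\sum_t\eta_t\Big).$$

*Here $C$ is an absolute constant, and the learner need not know $\alpha$ or the $\eta_t$.*

*Proof.* *Step 1: a finite class.* Suppose that

$$L_i(f')\le\epsilon_i+\pi(f')\qquad\text{for all } i\in[k],\ f'\in\mathcal F.\tag{7}$$

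Put $Z_t=\sum_{f'}W_t(f')$ and $a_t=\epsilon_{\lambda_t}+\eta_t$, and let

$$m_t(x)=\min_i\sum_{f'}U_t(f')\,\ell(h_i(x),f'(x)).$$

Then $Z_t=\sum_{f'}U_t(f')+\beta m_t(x_t)$. Under $D_i$, bound the minimum by its $i$-th term. By (7),

$$\mathbb E_{D_i}m_t\le\sum_{f'}U_t(f')\big(\epsilon_i+\pi(f')\big).$$

Average over $i\sim\lambda_t$, and use $0\le m_t\le\sum_{f'}U_t(f')$ to account for $\eta_t$:

$$\mathbb E_tZ_t\le\sum_{f'}U_t(f')\big(1+\beta a_t+\beta\pi(f')\big)\le e^{\beta a_t}Z_{t-1}.$$

So $Z_t\exp(-\beta\sum_{s\le t}a_s)$ is a nonnegative supermartingale. By Markov's inequality, its final value is at most $3|\mathcal F|/\nu$ with probability at least $1-\nu/3$.

Let $N(f')$ count the rounds with $\hat y_t\ne f'(x_t)$. Then $Z_T\ge(1+\beta)^{N(f')}e^{-\beta T\pi(f')}$. Since $\beta/\ln(1+\beta)\le1+\beta$, we obtain, for all $f'\in\mathcal F$,

$$N(f')\le(1+\beta)\Big(\sum_ta_t+T\pi(f')+\frac{\ln(3|\mathcal F|/\nu)}\beta\Big).\tag{8}$$

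*Step 2: choosing the inputs.* We use the relative deviation bounds for VC classes [6, Theorem 5.1]. Consider a family of sets of VC dimension at most $d$, and the empirical measure $\hat P$ of $T$ independent draws from $P$. With probability at least $1-\nu'$, every set $S$ in the family satisfies

$$P(S)-\hat P(S)\le2\sqrt{\chi P(S)},\qquad\hat P(S)-P(S)\le2\sqrt{\chi\hat P(S)},$$

where $\chi=(d\ln(2T+1)+\ln(8/\nu'))/T$. For $\beta\le1$ and $\omega=4\chi/\beta$, the AM-GM inequality turns these into

$$P(S)\le(1+\beta)\hat P(S)+\omega,\qquad\hat P(S)\le(1+\beta)P(S)+\omega.\tag{9}$$

Apply this on each source $D_i$ to the sets $\{h_i\ne f'\}$ and to the sets $\{f^*\ne f'\}$, for $f'\in\mathcal H$, with $\nu'=\nu/(6k)$. All these bounds hold together with probability at least $1-\nu/3$, and $\omega T=O(\Lambda/\beta)$.

Let $\mathcal F\subseteq\mathcal H$ contain one representative of each labeling of the $kT$ sample points. By Sauer's lemma, $|\mathcal F|\le(kT+1)^d$. With $\hat L_i$ the empirical version of $L_i$, set

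$$\pi(f')=\max_i\big((1+\beta)\hat L_i(f')+\omega-\epsilon_i\big)_+ .$$

Then (9) implies (7).

*Step 3: comparing with $f$.* Let $\tilde f\in\mathcal F$ agree with $f^*$ on the samples. By (9),

$$\hat L_i(\tilde f)=\hat L_i(f^*)\le(1+\beta)(\epsilon_i+\alpha)+\omega,$$

so $\pi(\tilde f)\le3\beta\epsilon+4\alpha+3\omega$. Also by (9), $D_i(\tilde f\ne f)\le\alpha+\omega$.

Let $N'_t$ count the rounds $s\le t$ with $\tilde f(x_s)\ne f(x_s)$. The process $2^{N'_t}\exp(-\sum_{s\le t}(\alpha+\omega+\eta_s))$ is a supermartingale. Hence, with probability at least $1-\nu/3$,

$$N'_T\le2\Big((\alpha+\omega)T+\sum_t\eta_t+\ln(3/\nu)\Big).$$

The learner makes at most $N(\tilde f)+N'_T$ mistakes. Together with (8), this gives

$$R(T)\le C'\Big(\beta\epsilon T+\Lambda/\beta+\alpha T+\sum_t\eta_t\Big)$$

for an absolute constant $C'$. Take $\beta=\min\{1,\sqrt{\Lambda/(\epsilon T)}\}$. $\square$

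By Theorem 4.4, the leading term is optimal up to replacing $\ln(ek/d)$ by $\ln(2kT)$. In particular, the factor $\sqrt{\ln k}$ is needed already for $d=2$.

### 5.1 Arbitrary Labeling Functions

If no rate is required, the class $\mathcal H$ can be removed as well. From here on, $\eta_t=0$.

**Corollary 5.2.** *Let $\mathcal X$ have a countably generated $\sigma$-algebra. There is a single learner, using only the models, the bounds $\epsilon_i$ and unlabeled samples, such that $\limsup_TR(T)/T\le0$ almost surely. This holds for all sources, every binary $f$ satisfying (1), and every strategy of nature.*

*Proof.* Enumerate a countable algebra that generates the $\sigma$-algebra, and let $\mathcal H_m$ consist of the indicators of its first $m$ sets. Every measurable set is approximated by sets of this algebra under the measure $\sum_iD_i$. Therefore

$$\alpha_m:=\min_{f'\in\mathcal H_m}\max_iD_i(f'\ne f)\to0 .$$

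Let epoch $m$ last $m$ rounds, and apply Theorem 5.1 in it with class $\mathcal H_m$ and $\nu=1/(2m^2)$. The class has VC dimension at most $\log_2m$. By the Borel-Cantelli lemma, almost surely the regret in epoch $m$ is at most $o(m)$. Summing over epochs proves the claim, since the unfinished epoch at time $T$ has length $O(\sqrt T)$. $\square$

### 5.2 An Oracle-Efficient Variant

Algorithm 2 maintains up to $(kT+1)^d$ weights. The random playout technique of [15] avoids this, at the price of a worse dependence on $k$.

**Proposition 5.3.** *Suppose $f\in\mathcal H$, where $\mathcal H$ has VC dimension at most $d$ and $d\ge1$. Given unlabeled source samples and an empirical risk minimization oracle for $\mathcal H$, a learner running in time $\mathrm{poly}(k,T)$ makes at most $\epsilon T+O(\sqrt{dkT})$ mistakes in expectation.*

*Proof.* Let $x'_{s,i},x''_{s,i}\sim D_i$ be independent auxiliary points, and put

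$$c_{s,i}(x,f')=\ell(h_i(x),f'(x))-\ell(h_i(x'_{s,i}),f'(x'_{s,i})).$$

With the expectation over the auxiliary points, define

$$\Phi_t=\mathbb E\max_{f'\in\mathcal H}\Big[\sum_{s\le t}c_{s,i_s}(x_s,f')+\sum_{s=t+1}^T\sum_{i=1}^kc_{s,i}(x''_{s,i},f')\Big].$$

Write $\Phi_t(i,x)$ for its value when $(i_t,x_t)=(i,x)$. Each maximum is one oracle call, after flipping the labels of the positive terms, and it lies in $[-kT,kT]$. The learner estimates every $\Phi_t(i,x_t)$ from $k^3T^4$ draws and predicts with the model $i_t$ of smallest estimate. This choice is suboptimal by at most $2/T$ in expectation.

For each $i$, Jensen's inequality gives $\mathbb E_{x\sim D_i}\Phi_t(i,x)\le\Phi_{t-1}$, because the other $k-1$ terms of round $t$ are independent of the rest and have mean zero for every $f'$. Hence $\mathbb E_{x\sim D_{\lambda_t}}\min_i\Phi_t(i,x)\le\Phi_{t-1}$, and so $\mathbb E\,\Phi_T\le\Phi_0+2$.

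Symmetrization and the Rademacher bound for VC classes [6] give $\Phi_0=O(\sqrt{dkT})$. Taking $f'=f$ shows that $\Phi_T$ is at least the number of mistakes minus $\epsilon T$. $\square$

## A A one-point density estimate with bounded variance

*Proof of Lemma 4.1.* Let $\bar D=\frac1k\sum_iD_i$, so that $D_i=kq_i\bar D$. Let

$$\Omega=\{w\in\Delta_k:w_i\ge1/(2k)\text{ for all } i\}.$$

On $\Omega$ we have $w^\top q\ge1/(2k)$. Define

$$M(w)=\mathbb E_{D_w}pp^\top=\mathbb E_{\bar D}\frac{k\,qq^\top}{w^\top q},\qquad M_j(w)=\mathbb E_{D_j}pp^\top=\mathbb E_{\bar D}\frac{k\,q_j\,qq^\top}{(w^\top q)^2}.$$

Let $\hat M$ and $\hat M_j$ be the right-hand expressions with $\bar D$ replaced by an empirical sample from it. Then

$$M=\sum_jw_jM_j,\qquad\hat M=\sum_jw_j\hat M_j,\qquad\partial\hat M/\partial w_j=-\hat M_j .$$

Every linear relation among the $D_i$ holds among the $q_i(x)$ almost surely. Hence $\operatorname{rank}\hat M\le r$ almost surely.

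Set $\tau=\zeta^2/4$ and $\xi=\zeta\tau/(2k)$. The entries of the integrand of $M_j$ lie in $[0,4k^3]$ and are $16k^4$-Lipschitz in $w$ for the maximum norm. Apply Hoeffding's inequality and a union bound over a grid in $\Omega$. With $\mathrm{poly}(k,1/\zeta)$ samples, with probability at least $1-\zeta$,

$$\|\hat M_j(w)-M_j(w)\|_{\rm op}\le\xi\qquad\text{for all } j\in[k],\ w\in\Omega .$$

We work on this event. It also gives $\|\hat M(w)-M(w)\|_{\rm op}\le\xi$.

*Choosing $w$.* Put

$$F(w)=\ln\det(\hat M(w)+\tau I),\qquad A(w)=(\hat M(w)+\tau I)^{-1},$$

and let $a_j(w)=-\partial F/\partial w_j=\operatorname{tr}(A\hat M_j)\ge0$. Since $A\preceq I/\tau$ and $w^\top q\ge1/(2k)$, some $B=\mathrm{poly}(k,1/\zeta)\ge1$ bounds both $|F|$ on $\Omega$ and the second derivative of $s\mapsto F(w+s(w'-w))$ on $[0,1]$, for all $w,w'\in\Omega$.

Start anywhere in $\Omega$. While some vertex $w'$ of $\Omega$ has $(w'-w)^\top a(w)>\zeta/4$, move a fraction $\zeta/(4B)$ of the way toward it. Each move lowers $F$ by at least $\zeta^2/(32B)$, so the process stops after polynomially many moves. Output the final $w$ and $A=A(w)$.

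The $j$-th vertex of $\Omega$ has $j$-th coordinate at least $1/2$. Therefore

$$a_j/2\le w^\top a+\zeta/4=\operatorname{tr}(A\hat M)+\zeta/4\le r+\zeta/4 .$$

*Second moment.* Since $\xi\le\tau$, we have $M\preceq A^{-1}$ and hence $AMA\preceq A$. Thus

$$\mathbb E_{D_j}\|K_x\|^2=\operatorname{tr}(AMAM_j)\le\operatorname{tr}(AM_j)\le a_j+k\xi/\tau\le2r+\zeta .$$

*Bias.* We have $\mathbb E_{D_j}p=M\mathbf e_j$. Hence $\mathbb E_{D_j}K_x-p_j=(Ay)^\top p$, where $y=(M-\hat M-\tau I)\mathbf e_j$ has Euclidean length at most $2\tau$. The squared norm of this function is

$$y^\top AMAy\le y^\top Ay\le4\tau=\zeta^2.\qquad\square$$

## B Regret lower bound

*Proof of Theorem 4.4.* Put $(y_0,\kappa)=(0,\frac12)$ for the 0-1 loss and $(y_0,\kappa)=(\frac12,\frac14)$ for the squared loss. In both cases,

$$\ell(y,0)+\ell(y,1)\ge2\kappa\quad\text{for every prediction } y,\text{ with equality at } y=y_0.\tag{10}$$

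*A gadget with two sources.* Fix $\gamma\in(0,\frac12]$ and let $m=\epsilon/(\kappa(1+\gamma))\le4\epsilon$. A gadget has six points: four points $a_{s,\theta}$ for $s,\theta\in\{0,1\}$, a point $b$, and a point $o$.

For $s\in\{0,1\}$, the source $D^s$ has masses

$$D^s(a_{s,\theta})=\frac{m(1+\gamma)}2,\qquad D^s(a_{1-s,\theta})=\frac{m(1-\gamma)}2,\qquad D^s(b)=2\kappa m\gamma .$$

The remaining mass, which is at least $1-2\epsilon/\kappa\ge0$, is placed on $o$. The model $h^s$ predicts $s$ at $b$ and $y_0$ everywhere else.

The labeling $f^{s,\theta}$ equals $1$ at $a_{s,\theta}$, $0$ at $a_{s,1-\theta}$, $s$ at $b$, and $y_0$ elsewhere. Under this labeling:

- the loss of $h^s$ on $D^s$ is $\kappa m(1+\gamma)=\epsilon$;
- the loss of $h^{1-s}$ on $D^{1-s}$ is $\kappa m(1-\gamma)+2\kappa m\gamma=\epsilon$.

The *default* labeling equals $0$ at $b$ and $y_0$ elsewhere. Under it, both models have loss at most $2\kappa m\gamma\le\epsilon$. So all five labelings satisfy (1).

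*Trees of gadgets.* Let $n=\lfloor d/2\rfloor$ and $L=\lfloor\log_4(3k/d+1)\rfloor\ge1$. Take $n$ complete 4-ary trees with $L$ levels of internal nodes, and place a disjoint gadget at each internal node. This uses $2n(4^L-1)/3\le k$ sources. Duplicate sources and their models to reach $k$.

Name the four edges below each node by the pairs $(s,\theta)$. A member of $\mathcal H$ is specified by one root-to-leaf path in each tree. A gadget that the path leaves by edge $(s,\theta)$ is labeled by $f^{s,\theta}$. All other gadgets have the default labeling.

For the 0-1 loss, the default labeling is identically zero. Consider two points in different gadgets of one tree. If neither gadget is an ancestor of the other, the points cannot both have label $1$. Otherwise, label $1$ at the lower point determines the label of the upper point. A shattered set therefore meets each tree within a single gadget. A gadget has only five labelings, so it contributes at most two points. Hence the VC dimension is at most $2n\le d$.

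*Nature's strategy.* Choose the paths independently and uniformly at random. Split the rounds into $L$ consecutive phases, possibly empty, of length at most $\lceil T/L\rceil$. In phase $l$, each tree has a current gadget, the one at level $l$ of its path. The path leaves it by some edge $(s,\theta)$, and the tree's active source is the corresponding $D^s$. The target is the uniform mixture of the $n$ active sources.

At the start of a phase, reveal to the learner the current gadgets and all test points of that phase. This can only help it. Given the current gadgets, the earlier phases are independent of the current edges.

*Loss in one round.* With probability $m(1+\gamma)$, the test point is $a_{s,0}$ or $a_{s,1}$ in a current gadget whose active source is $D^s$. The bit $\theta$ is independent of this event and of everything the learner has seen, so the label is a fair coin. By (10), these points contribute expected loss at least $\kappa m(1+\gamma)=\epsilon$.

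With probability $2\kappa m\gamma$, the test point is the point $b$ of a current gadget. For each gadget, this event is independent of the edges, and the label is its bit $s$. Condition on that gadget and on the current edges of the other trees. Let $P_0$ and $P_1$ be the laws of the other test points of the phase for $s=0$ and $s=1$. There are at most $T/L$ such points, so

$$\mathrm{KL}(P_0\|P_1)\le\frac T{nL}\cdot2m\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{32\,\epsilon\gamma^2T}{nL}.$$

Choose $\gamma=\min\{\frac12,\frac18\sqrt{nL/(\epsilon T)}\}$. By Pinsker's inequality, $P_0$ and $P_1$ are within total variation $1/2$. By (10), the conditional expected loss at $b$ is then at least $\kappa\sum\min(P_0,P_1)\ge\kappa/2$.

The expected loss in every round is therefore at least $\epsilon+\kappa^2m\gamma\ge\epsilon+\epsilon\gamma/6$. Summing over rounds,

$$\mathbb E\,R(T)\ge\min\Big\{\frac{\epsilon T}{12},\ \frac{\sqrt{nL\,\epsilon T}}{48}\Big\}.$$

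This is an average over the paths, so some fixed choice of paths attains it. The theorem follows because $nL=\Omega(d\ln(ek/d))$. If $d=k$, then $L=1$, so there is a single phase, with a fixed target and all test points revealed in advance. $\square$
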